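# Fully Stochastic Multilevel Mirror Descent: Optimal Last-Iterate Rates and a Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Multilevel LinBreg algorithm of Lunk, Scott and Bungert converges when the gradients on both levels are stochastic. Their theorem needs exact gradients on the fine level and leaves this case open. Under weaker assumptions than theirs, we obtain the optimal rate $O(1/k)$ for the expected loss of the last iterate. We use no weak convexity, differentiable mirror map, growing batches or variance reduction. The proof rests on an upper Bregman envelope of the loss. The result requires a bound on the ratio of coarse to fine step sizes, and we show that the algorithm can fail without one. Under a gradient growth condition we determine the critical ratio up to an absolute constant. For losses with Lipschitz gradient every bounded ratio is admissible, and the theory covers $\ell_1$-regularized problems that the earlier assumptions exclude.

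## 1 Introduction

Sparse neural networks need less memory and computation than dense ones, and it is attractive to keep them sparse throughout training. Linearized Bregman iterations do this by accumulating gradients in a dual variable and activating a parameter only when its dual variable passes a threshold. They are mirror descent with a non-smooth mirror map. Their stochastic version is the LinBreg algorithm of Bungert et al. (2022).

Lunk et al. (2026) made this method cheaper by alternating between two levels. Several coarse steps update only selected parameters, and then one fine step updates all of them. Assuming relative smoothness and a Polyak–Łojasiewicz (PL) condition, they proved convergence of the expected loss when the fine steps use exact gradients. Their experiments use mini-batches on both levels, and they pose the analysis of that setting as an open problem.

The obstacle is the non-linearity of the map from dual to primal variables. At the threshold of the soft shrinkage operator, a centered dual perturbation of size $\tau$ shifts the mean of the parameter by an amount of order $\tau$. The noise in one step can therefore raise the expected loss by the same order as the gradient lowers it, however small the step size is.

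In this paper we replace the loss by an upper envelope, defined on the dual space. Noise affects this envelope only to second order. Since the envelope lies above the loss, every bound on it applies to the current iterate.

After reviewing related work, we recall the algorithm and prove the convergence results. We then give examples that show which hypotheses are needed and when they hold. Our contributions are as follows.

- We prove convergence of fully stochastic Multilevel LinBreg, in expectation and almost surely, with the optimal last-iterate rate $O(1/k)$ (Theorem 4.4 and Corollary 4.5). To our knowledge this is new even for single-level LinBreg.
- In the regime of Lunk et al., we replace a noise term that is linear in the coarse step sizes by a quadratic one (Theorem 4.7).
- We show that convergence can fail for every fixed ratio of coarse to fine step sizes (Theorem 5.1). Under a gradient growth condition, the critical ratio is of the order of the square root of the PL constant.
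- For Lipschitz gradients we allow any bounded ratio and a still weaker PL condition (Theorem 4.9). We verify this condition for a class of non-convex problems with $\ell_1$-regularization (Proposition 5.2).

## 2 Related Work

**Bregman iterations / Mirror descent.** Benning et al. (2021) analyze deterministic linearized Bregman iterations for non-convex losses. Bauschke et al. (2019) obtain linear rates from a Bregman PL inequality and a scaling condition. The convergence theorems of Bungert et al. (2022) for LinBreg concern the convex regime.

**Non-convex stochastic mirror descent.** The use of a Moreau envelope as a Lyapunov function for stochastic methods is due to Davis and Drusvyatskiy (2019). Zhang and He (2018) carried it over to mirror descent; see Jiang et al. (2026) for recent work. These envelopes are infima, and their analysis needs relative weak convexity. Qiu et al. (2026) treat random reshuffling under two-sided relative smoothness with twice differentiable kernels.

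The closest single-level result is Theorem 4.7 of Fatkhullin and He (2024). It assumes a differentiable mirror map and two-sided relative smoothness. Under a PL inequality, it shows that within roughly $1/\varepsilon$ iterations some iterate is one exact mirror step away from an $\varepsilon$-optimal point, in expectation. We remove both assumptions and bound the loss of the last iterate itself. Their setting also allows composite terms and general norms, which we do not consider.

**Multilevel optimization.** Multilevel LinBreg builds on MGOPT (Nash, 2000) and on the deterministic method of Elshiaty and Petra (2025). Besides their main theorem, Lunk et al. (2026) analyze a variance-reduced variant, which also needs exact fine gradients.

**Proof techniques.** Our envelope is a Bregman form of the sup-convolution used by Lasry and Lions (1986), and it is related to the duality of Toland (1979). For Lipschitz gradients we use time windows, a standard device in stochastic approximation; see, e.g., Qiu et al. (2024). Polyhedral arguments were applied to linearized Bregman iterations for linear systems by Lai and Yin (2013).

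## 3 Method

Let $\mathcal L\colon\mathbb R^d\to\mathbb R$ be differentiable and non-negative. We write $\mathcal L^\star=\inf\mathcal L$ and $f=\mathcal L-\mathcal L^\star$. The parameters are split into groups, and the regularizer is $J(\theta)=\sum_gJ_g(\theta_{(g)})$ with proper, convex, lower semicontinuous $J_g$. For $\delta>0$ we set $J_\delta=\frac1{2\delta}\|\cdot\|^2+J$.

### 3.1 Linearized Bregman iterations

We express everything through the dual variable. Define
$$Q(v)=\nabla J_\delta^*(v)=\operatorname{prox}_{\delta J}(\delta v),\qquad F(v)=f(Q(v)),\qquad G(v)=\nabla f(Q(v)).$$
Then $v\in\partial J_\delta(\theta)$ if and only if $\theta=Q(v)$, and an exact linearized Bregman step is $v\mapsto v-\tau G(v)$. The Bregman divergence $D^v_{J_\delta}(y,Q(v))$ equals
$$D(y,v)=J_\delta(y)+J_\delta^*(v)-\langle v,y\rangle .$$
Strong convexity of $J_\delta$ gives
$$D(y,v)\ge\frac{\|y-Q(v)\|^2}{2\delta},\qquad \langle v-w,Q(v)-Q(w)\rangle\ge\frac{\|Q(v)-Q(w)\|^2}{\delta}.\tag{1}$$
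In particular, $Q$ is $\delta$-Lipschitz. Expanding the definition and using $D(Q(v),v)=0$ yields the three-point identity
$$D(y,w)=D(y,v)+D(Q(v),w)+\langle v-w,y-Q(v)\rangle.\tag{2}$$
We measure the progress of an exact step of size $t>0$ by
$$\Delta_t(v):=D\big(Q(v),v-tG(v)\big)=\max_y\big\{t\langle G(v),Q(v)-y\rangle-D(y,v)\big\}.\tag{3}$$
The second expression follows from (2) with $w=v-tG(v)$, and the maximum is attained at $y=Q(w)$. It shows that $\Delta_t(v)/t$ is non-decreasing in $t$. By (1), it also gives $\Delta_t(v)\le\frac{\delta t^2}2\|G(v)\|^2$.

### 3.2 The multilevel scheme

In iteration $k$ a set of groups is selected, by any rule that depends only on the past. Let $\Pi_k$ be the orthogonal projection onto these groups.

**Algorithm 1** (Multilevel LinBreg). Given $v^{(0)}$ and $\theta^{(0)}=Q(v^{(0)})$, for $k=0,1,\dots$ set $v^{0,k}=v^{(k)}$ and
$$\begin{aligned}
v^{j+1,k}&=v^{j,k}-\hat\tau^{j,k}\,\Pi_k\big(G(v^{j,k})+\hat\xi^{j,k}\big),\qquad j=0,\dots,m-1,\\
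v^{(k+1)}&=v^{m,k}-\tau_k\big(G(v^{m,k})+\xi^k\big),\qquad\theta^{(k+1)}=Q(v^{(k+1)}).
\end{aligned}$$

The step sizes are positive and deterministic, and $\hat\xi^{j,k}$ and $\xi^k$ are the errors of the gradient estimators. Since $Q$ acts on each group separately, this is Algorithm 1 of Lunk et al. (2026), with $\Pi_k$ the product of their prolongation and restriction operators. The only change is that the fine step size may depend on $k$. For $m=0$ we recover LinBreg.

## 4 Convergence Analysis

Our first assumption is the relative smoothness condition of Lunk et al. (2026).

**Assumption 1.** There is $L>0$ such that, for all $y,v\in\mathbb R^d$,
$$f(y)\le F(v)+\langle G(v),y-Q(v)\rangle+LD(y,v).$$

This is only an upper bound, so the negative curvature of the loss is unrestricted.

**Assumption 2.** There are $t>0$ and $r\in(0,1]$ such that $\Delta_t(v)\ge rtF(v)$ for all $v\in\mathbb R^d$.

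If this holds for one $t$, it holds for every larger $t$ with the same $r$. Lunk et al. assume instead that, for some $\eta>0$ and some positive function $\lambda$,
$$\Delta_\tau\ge\lambda(\tau)\Delta_1\quad\text{for all }\tau>0,\qquad\Delta_1\ge\eta F.\tag{4}$$
Condition (4) implies Assumption 2 for *every* $t$, with $r=\min\{1,\eta\lambda(t)/t\}$. Proposition 5.2 shows that Assumption 2 is strictly weaker.

**Assumption 3.** Conditionally on everything that precedes the step in which they occur, $\xi^k$ and $\hat\xi^{j,k}$ have mean zero and second moments at most $\sigma^2$ and $\hat\sigma^2$, respectively.

The theorem of Lunk et al. concerns the case $\sigma=0$. We abbreviate
$$S_k=\sum_{j=0}^{m-1}\hat\tau^{j,k},\qquad\nu_k=\sigma^2\tau_k^2+\hat\sigma^2\sum_{j=0}^{m-1}(\hat\tau^{j,k})^2,$$
and write $\mathbb E_k$ for the expectation given the history up to and including the choice of $\Pi_k$.

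For $0<s<1/L$ we define the **upper envelope**
$$U_s(v)=\sup_y\Big\{f(y)-\frac1sD(y,v)\Big\}.$$
It is non-decreasing in $s$. By Assumption 1 and (1), the expression in braces is at most
$$F(v)+\langle G(v),y-Q(v)\rangle-\frac{1-Ls}{2\delta s}\|y-Q(v)\|^2.$$
The expression in braces is also upper semicontinuous in $y$. Hence the supremum is attained, and
$$F(v)\le U_s(v)\le F(v)+\frac{\delta s}{2(1-Ls)}\|G(v)\|^2.\tag{5}$$
A maximizer $y$ satisfies the optimality condition $w:=v+s\nabla f(y)\in\partial J_\delta(y)$. Equivalently,
$$y=Q(w),\qquad v=w-sG(w).\tag{6}$$

The main theorem follows from three lemmas. The first shows that noise has a second-order effect on the envelope.

**Lemma 4.1.** *Let Assumption 1 hold and $0<s<1/L$. For every $v$ and every centered random vector $\xi$,*
$$\mathbb E\,U_s(v+\xi)\le U_s(v)+\frac{\delta}{2s(1-Ls)}\,\mathbb E\|\xi\|^2 .$$

*Proof.* Take $y,w$ as in (6) and let $z\in\operatorname{dom}J$. Assumption 1 at $w$ and identity (2) give
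$$\begin{aligned}
sf(z)&\le sf(y)+\langle w-v,z-y\rangle+LsD(z,w),\\
D(z,v)&=D(y,v)+\langle w-v,z-y\rangle+D(z,w).
\end{aligned}$$
Subtracting and using (1), we get
$$sf(z)-D(z,v)\le sU_s(v)-\frac{1-Ls}{2\delta}\|z-y\|^2.$$
By (2) we also have $D(z,v+\xi)\ge D(z,v)-\langle\xi,z-Q(v)\rangle$. Therefore
$$sf(z)-D(z,v+\xi)\le sU_s(v)+\langle\xi,y-Q(v)\rangle+\langle\xi,z-y\rangle-\frac{1-Ls}{2\delta}\|z-y\|^2 .$$
The last two terms sum to at most $\frac{\delta}{2(1-Ls)}\|\xi\|^2$. Take the supremum over $z$ and then the expectation. The linear term vanishes because $y$ does not depend on $\xi$. ∎

The second lemma describes exact steps. A fine step lets us increase the parameter $s$ at no cost, while a coarse step requires us to decrease it.

**Lemma 4.2.** *Let Assumption 1 hold, $0<s<1/L$ and $v\in\mathbb R^d$.*

*(a) If $0<\tau<1/L$ and $v^+=v-\tau G(v)$, then*
$$U_{s+\tau(1-Ls)}(v^+)\le U_s(v)\qquad\text{and}\qquad U_\tau(v^+)\le F(v)-\frac{\Delta_\tau(v)}\tau .$$

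*(b) Suppose that $\Delta_q(v)\le\omega qF(v)$ for some $q,\omega>0$. Let $\Pi$ project onto a set of groups, let $0<\tau<q$, and set $s^-=s(1-\tau/q)$. Then*
$$U_{s^-}\big(v-\tau\Pi G(v)\big)\le\Big(1+\frac{\omega\tau}{s^-}\Big)U_s(v).$$

*Proof.* Write $\theta=Q(v)$ and let $y\in\operatorname{dom}J$.

(a) By (2) and Assumption 1,
$$\begin{aligned}
D(y,v^+)&=D(y,v)+\Delta_\tau(v)+\tau\langle G(v),y-\theta\rangle\\
&\ge(1-L\tau)D(y,v)+\Delta_\tau(v)+\tau\big(f(y)-F(v)\big).
\end{aligned}$$
Set $s^+=s+\tau(1-Ls)=\tau+s(1-L\tau)$, which is less than $1/L$. Then
$$s^+f(y)-D(y,v^+)\le(1-L\tau)\big(sf(y)-D(y,v)\big)+\tau F(v)-\Delta_\tau(v).$$
Since $F\le U_s$, the right side is at most $s^+U_s(v)$. This is the first claim. The same inequality with $s=0$ gives the second.

(b) Let $z=\theta+\Pi(y-\theta)$. The function $D(\cdot,v)$ is a sum over the groups of non-negative terms that vanish at $\theta$, so $D(z,v)\le D(y,v)$. By (3),
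$$\langle\Pi G(v),y-\theta\rangle=\langle G(v),z-\theta\rangle\ge-\frac{D(z,v)+\Delta_q(v)}q\ge-\frac{D(y,v)}q-\omega F(v).$$
Now (2) gives $D(y,v-\tau\Pi G(v))\ge(1-\tau/q)D(y,v)-\omega\tau F(v)$. Divide by $s^-$, insert this into the definition of $U_{s^-}$, and use $F\le U_s$. ∎

The third lemma turns a gain in $s$ into a contraction. It uses the PL inequality only at the fixed step size $t$, which is why the step sizes of the algorithm may tend to zero.

**Lemma 4.3.** *Let Assumptions 1 and 2 hold and $t\le s<1/L$. Then $U_s\ge\big(1+r(1-t/s)\big)U_t$.*

*Proof.* Let $y$ attain $U_t(v)$, and let $w$ be as in (6) with $t$ in place of $s$. Then
$$D(y,v)=\Delta_t(w)\ge rtf(y)\ge rtU_t(v).$$
The claim follows from $U_s(v)\ge f(y)-\frac1sD(y,v)=U_t(v)+\big(\frac1t-\frac1s\big)D(y,v)$. ∎

The admissible coarse step sizes improve under the optional growth condition
$$\delta\|\nabla\mathcal L(\theta)\|^2\le2\Gamma Lf(\theta)\qquad\text{for all }\theta\text{ and some }\Gamma>0.\tag{7}$$

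**Theorem 4.4.** *Let Assumptions 1–3 hold with $t\le\frac1{2L}$. Suppose that $\tau_k\le\frac1{2L}$ and $S_k\le\kappa\tau_k$ for all $k$, where either*

*(a) $\kappa=r/16$, or*

*(b) condition (7) holds and $\kappa=\frac16\sqrt{r/\Gamma}$.*

*Set $\mu=rL/7$ and $C_0=f(\theta^{(0)})+\frac\delta{2L}\|\nabla\mathcal L(\theta^{(0)})\|^2$. Then Algorithm 1 satisfies*
$$\mathbb E\big[\mathcal L(\theta^{(k)})-\mathcal L^\star\big]\le C_0\prod_{i=0}^{k-1}(1-\mu\tau_i)+3L\delta\sum_{i=0}^{k-1}\nu_i\prod_{l=i+1}^{k-1}(1-\mu\tau_l).$$

*Proof.* We may increase $t$ to $\frac1{2L}$. We first choose $q$ and $\omega$ such that $\Delta_q\le\omega qF$ everywhere.

In case (a) take $q=1/L$ and $\omega=1$. Indeed, (3) and Assumption 1 give $L\Delta_{1/L}(v)\le\sup_y\{F(v)-f(y)\}\le F(v)$. In case (b) take $q=2\kappa/L$ and $\omega=2\kappa\Gamma$, since $\Delta_q\le\frac{\delta q^2}2\|G\|^2\le q^2\Gamma LF$. In both cases,
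$$\frac{S_k}q\le\frac{L\tau_k}2,\qquad\omega S_k\le\frac{r\tau_k}{16}.\tag{8}$$

Fix $k$, and define $s_0=t$ and $s_{j+1}=s_j(1-\hat\tau^{j,k}/q)$. By the first inequality in (8), $s_m\ge t(1-S_k/q)\ge t-\tau_k/4$. Since $Ls_m\le\frac12$, it follows that
$$s_m+\tau_k(1-Ls_m)\ge t+\tau_k/4=:\bar s .$$
The numbers $Ls_j$ and $L\bar s$ lie in $[\frac38,\frac58]$. For these parameters the constant in Lemma 4.1 is at most $\frac{32}{15}L\delta\le3L\delta$.

Each step is an exact step followed by a conditionally centered perturbation. Lemmas 4.1 and 4.2 therefore give
$$\begin{aligned}
\mathbb E_kU_{s_{j+1}}(v^{j+1,k})&\le e^{\frac83L\omega\hat\tau^{j,k}}\,\mathbb E_kU_{s_j}(v^{j,k})+3L\delta\hat\sigma^2(\hat\tau^{j,k})^2,\\
\mathbb E_kU_{\bar s}(v^{(k+1)})&\le\mathbb E_kU_{s_m}(v^{m,k})+3L\delta\sigma^2\tau_k^2 .
\end{aligned}$$
Chaining these inequalities, we obtain
$$\mathbb E_kU_{\bar s}(v^{(k+1)})\le e^{\frac83L\omega S_k}\big(U_t(v^{(k)})+3L\delta\nu_k\big).\tag{9}$$

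Put $x=rL\tau_k\le\frac12$. By (8), the exponential factor is at most $e^{x/6}\le1+x/5$. Since $1-t/\bar s\ge\frac25L\tau_k$, Lemma 4.3 gives $U_{\bar s}\ge(1+\frac25x)U_t$. Moreover, $1+\frac x5\le(1+\frac25x)(1-\frac x7)$ on $[0,\frac12]$. Hence
$$\mathbb E_kU_t(v^{(k+1)})\le(1-\mu\tau_k)U_t(v^{(k)})+3L\delta\nu_k.\tag{10}$$
Iterate (10), and note that $F\le U_t$ and $U_t(v^{(0)})\le C_0$ by (5). ∎

Case (a) applies to every loss and regularizer covered by Lunk et al. (2026). For $m=0$ the condition on $S_k$ is void.

**Corollary 4.5.** *In the setting of Theorem 4.4, let $\bar\sigma^2=\sigma^2+\kappa^2\hat\sigma^2$.*

*(i) If $\tau_k\to0$ and $\sum_k\tau_k=\infty$, then $\mathbb E\,\mathcal L(\theta^{(k)})\to\mathcal L^\star$.*

*(ii) If in addition $\sum_k\tau_k^2<\infty$, then $\mathcal L(\theta^{(k)})\to\mathcal L^\star$ almost surely.*

*(iii) If $\tau_k=\frac2{\mu(k+k_0)}$ with $k_0=28/r$, then for all $k\ge1$*
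$$\mathbb E\big[\mathcal L(\theta^{(k)})-\mathcal L^\star\big]\le\Big(\frac{k_0}{k+k_0}\Big)^2C_0+\frac{12L\delta\bar\sigma^2}{\mu^2k}.$$

*Proof.* Let $a_k=\mathbb E\,U_t(v^{(k)})$ and $C=3L\delta\bar\sigma^2$. Since $\nu_k\le\bar\sigma^2\tau_k^2$, inequality (10) gives $a_{k+1}\le(1-\mu\tau_k)a_k+C\tau_k^2$.

For (i), fix $\varepsilon>0$. For large $k$ we have $C\tau_k\le\mu\varepsilon$, and hence $a_{k+1}-\varepsilon\le(1-\mu\tau_k)(a_k-\varepsilon)$. Thus $\limsup a_k\le\varepsilon$.

For (ii), the sequence $U_t(v^{(k)})+C\sum_{i\ge k}\tau_i^2$ is a non-negative supermartingale whose expectation tends to zero. It therefore tends to zero almost surely.

For (iii), note that $\tau_0=\frac1{2L}$. With $n=k+k_0$, the recursion gives $n^2a_{k+1}\le(n-1)^2a_k+4C/\mu^2$. Summing over $k$ proves the bound. ∎

**Remark 4.6.** No choice of step sizes improves the order $1/k$. Take $J=0$, $\delta=1$ and $\mathcal L=\frac12\|\cdot\|^2$. Consider a coordinate that starts away from zero, is never selected, and receives fine noise of variance $\sigma^2>0$. Its second moment satisfies
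$$e_{k+1}=(1-\tau_k)^2e_k+\tau_k^2\sigma^2\ge(e_k^{-1}+\sigma^{-2})^{-1}.$$
Hence $e_k\ge(e_0^{-1}+k\sigma^{-2})^{-1}$.

For a constant fine step size $\tau_k=t$, no condition on $S_k/\tau_k$ is needed.

**Theorem 4.7.** *Let Assumptions 1–3 hold with $t<1/L$. If $\tau_k=t$ and $\hat\tau^{j,k}<1/L$ for all $j,k$, then*
$$\mathbb E\big[\mathcal L(\theta^{(k)})-\mathcal L^\star\big]\le(1-r)^kU_t(v^{(0)})+\frac{\delta}{2t(1-Lt)}\sum_{i=0}^{k-1}(1-r)^{k-1-i}\nu_i .$$

*Proof.* Freeze the unselected groups at their values in $\theta^{(k)}$. The coarse steps are then full steps for the problem in the selected groups. This problem inherits Assumption 1, because the frozen groups contribute nothing to $D$. Its envelope $\hat U_t$ is the supremum defining $U_t$, restricted to those $y$ that agree with $\theta^{(k)}$ on the frozen groups. Thus $F\le\hat U_t\le U_t$ at the coarse iterates.

Lemmas 4.1 and 4.2(a) use only Assumption 1, so they apply to this problem. Let $c_t=\frac\delta{2t(1-Lt)}$. Together with monotonicity in $s$, they give
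$$\mathbb E_kF(v^{m,k})\le\mathbb E_k\hat U_t(v^{m,k})\le U_t(v^{(k)})+c_t\hat\sigma^2\sum_j(\hat\tau^{j,k})^2 .$$
For the fine step, Lemma 4.1, the second claim of Lemma 4.2(a) and Assumption 2 give
$$\mathbb E_kU_t(v^{(k+1)})\le(1-r)\,\mathbb E_kF(v^{m,k})+c_t\sigma^2t^2.$$
Combine the two estimates and iterate. ∎

For $\sigma=0$ this has the same contraction factor as Theorem 4.4 of Lunk et al. (2026). Their bound starts from $f(\theta^{(0)})$ and retains a non-positive term that depends on the trajectory, but its noise term is linear in $\hat\tau^{j,k}$. For coarse steps of order $1/k$, the explicit rate improves from $O(1/k)$ to $O(1/k^2)$.

The method also handles other Łojasiewicz exponents. The proof of the next result is in Appendix A.1.

**Proposition 4.8.** *Let Assumptions 1 and 3 hold and let $t=\frac1{2L}$. Suppose that $\Delta_t\ge rt\min\{F,F^p\}$ for some $r>0$ and $p>1$. If $\tau_k=t(k+1)^{-p/(2p-1)}$ and $S_k\le\frac t{2(k+1)}$, then*
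$$\mathbb E\big[\mathcal L(\theta^{(k)})-\mathcal L^\star\big]=O\big(k^{-1/(2p-1)}\big).$$

Finally, a Lipschitz gradient removes the restrictions on both $\kappa$ and $t$. This covers the use of one learning rate on both levels, for which $\kappa=m$. The proof is in Appendix B.

**Theorem 4.9.** *Let $\nabla\mathcal L$ be $(L/\delta)$-Lipschitz. Let Assumptions 2 and 3 hold, where without loss of generality $t\ge\frac1{2L}$. Suppose that all step sizes are at most $\frac1{2L}$ and that $S_k\le\kappa\tau_k$ for some $\kappa\ge0$. Set $T_k=\sum_{i<k}\tau_i$ and $\gamma=r^2\big(8(1+\kappa)Lt\big)^{-3}$. Then*
$$\mathbb E\big[\mathcal L(\theta^{(k)})-\mathcal L^\star\big]\le2e^{-\frac{\gamma}{2t}T_k}f(\theta^{(0)})+\frac{16L\delta}\gamma\sum_{i=0}^{k-1}e^{-\frac\gamma{2t}(T_k-T_i)}\nu_i .$$
*In particular, the rate is $O(1/k)$ for $\tau_k=\frac{4t}{\gamma(k+k_0)}$ with $k_0\ge8Lt/\gamma$.*

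## 5 Examples

The results of this section are proved in Appendices A.2 and A.3.

**Failure for large coarse steps.** An exact coarse step never increases the loss, so one might expect the bound on $\kappa$ in Theorem 4.4 to be unnecessary. It cannot be dropped, even when all coarse gradients are exact.

**Theorem 5.1.** *Let $\kappa,c>0$, $\alpha\in(\frac12,1]$ and $a=\kappa/(3+\kappa)$. For every sufficiently large $k_0$ there are a loss and a regularizer on $\mathbb R^3$, a selection rule, and bounded centered fine-level noise with the following properties.*

*(i) Assumption 1, Assumption 2, (4) and (7) hold, with $\delta=\frac32$, $L=8$, $t=\frac1{2L}$, $r=(a/12)^2$ and $\Gamma=1$.*

*(ii) Algorithm 1 with $v^{(0)}=0$, $m=1$, exact coarse gradients, $\tau_k=c(k+k_0)^{-\alpha}$ and $\hat\tau^{0,k}=\kappa\tau_k$ satisfies*
$$\mathbb P\Big(\mathcal L(\theta^{(k)})-\mathcal L^\star\ge\tfrac12\ \text{ for all }k\Big)\ge\tfrac12 .$$

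For $\kappa\le1$ we have $a/12\ge\kappa/48$. So among problems with $\Gamma=1$ and a given $r\le48^{-2}$, the ratio $\sqrt r/6$ guarantees convergence and the ratio $48\sqrt r$ does not. The example selects the larger of two parameters. The analysis of Lunk et al. allows this rule, although their experiments select the non-zero parameters.

**Sparsity-promoting regularizers.** For the $\ell_1$-norm, condition (4) holds only when the origin is already optimal. Assumption 2 has no such defect.

**Proposition 5.2.** *Let $J=\lambda_0\|\cdot\|_1$ with $\lambda_0>0$.*

*(a) If (4) holds, then $0$ minimizes $\mathcal L$.*

*(b) Suppose that the set $\mathcal S$ of minimizers is a non-empty polyhedron. Suppose also that, for some $c>0$, all $\theta$ and all $\theta^\star\in\mathcal S$,*
$$f(\theta)\ge c\operatorname{dist}(\theta,\mathcal S)^2,\qquad\langle\nabla f(\theta),\theta-\theta^\star\rangle\ge cf(\theta).$$
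*Then there is $C$, depending only on $\mathcal L$, such that Assumption 2 holds for every $t>C\lambda_0$ with some $r>0$.*

For example, part (b) applies to
$$\mathcal L(\theta)=\sum_{i=1}^n\big(\psi(\langle x_i,\theta\rangle)-\psi(\langle x_i,\theta^\dagger\rangle)\big)^2$$
whenever $\psi'$ lies between two positive constants. Here $\mathcal S$ is an affine subspace, and both inequalities follow from the mean value theorem. If $\psi''$ is continuous with compact support, the gradient is Lipschitz. Theorem 4.9 then gives the rate $O(1/k)$ for every $\lambda_0$ and every $m$. This includes underdetermined least squares and the generally non-convex problem of fitting a smoothed leaky ReLU neuron to realizable data.

## 6 Conclusion and Outlook

We showed that Multilevel LinBreg needs no exact gradients. One-sided relative smoothness and a PL inequality at a single step size give the optimal last-iterate rate, provided the coarse steps are small relative to the fine ones. Such a restriction is necessary in general, while any bounded ratio suffices for Lipschitz gradients. Without (7), our results place the critical ratio between the orders $r$ and $\sqrt r$, and its exact order remains open. Our PL and Łojasiewicz conditions are global, and local versions would be closer to the training of deep networks.

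## A Deferred proofs

### A.1 Proof of Proposition 4.8

Let $\varphi(u)=u^p/p$ on $[0,1]$ and $\varphi(u)=u-1+1/p$ for $u\ge1$. This function is convex and increasing, and $\frac1p\min\{u,u^p\}\le\varphi(u)\le\min\{u,u^p\}$. The proof of Lemma 4.3 now gives $U_s\ge U_t+r(1-t/s)\varphi(U_t)$.

With $q=1/L$ and $\omega=1$, the derivation of (9) needs only Assumptions 1 and 3, $\tau_k\le t$ and $S_k\le\tau_k/2$. All of these hold. By Jensen's inequality, $a_k=\mathbb E\,U_t(v^{(k)})$ satisfies
$$a_{k+1}+\tfrac25rL\tau_k\varphi(a_{k+1})\le e^{1/(k+1)}(a_k+C\tau_k^2)$$
for some constant $C$.

Put $\beta=1/(2p-1)$, so that $2p\beta=1+\beta$ and $p\beta<1$. Let $b_k=Ak^{-\beta}$ with $A\ge1$. If $k\ge1$ and $a_k\le b_k$, the right side is at most $b_{k+1}+C'A(k+1)^{-1-\beta}$, where $C'$ does not depend on $A$ or $k$. On the other hand,
$$\tau_k\varphi(b_{k+1})\ge\frac tp\,A(k+1)^{-1-\beta}\min\big\{A^{p-1},(k+1)^{1-p\beta}\big\}.$$
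So there are $A_1$ and $k_1$ such that, for $A\ge A_1$ and $k\ge k_1$, the right side is at most $b_{k+1}+\frac25rL\tau_k\varphi(b_{k+1})$. Monotonicity then gives $a_{k+1}\le b_{k+1}$. Choosing $A\ge A_1$ with $a_{k_1}\le b_{k_1}$ completes the induction. ∎

### A.2 Proof of Theorem 5.1

The loss has a concave ridge, and $Q$ has small oscillations. The noise uses these oscillations to move the iterate from one side of the ridge to the other. The coarse steps then cancel the progress of the fine steps.

**Step sizes.** Set $K=e^{3/c}$ and $N=\lceil100K/a\rceil$. Below, $O(\tau_0)$ hides constants that depend only on $\kappa$ and $c$. We take $k_0$ large, so that $\tau_0$ and $\sum_{k\ge0}\tau_k^2$ are as small as needed and $\tau_k\le\frac54\tau_{k+1}$.

Let $T_k=\sum_{0\le i<k}\tau_i$ for $k\ge0$. For $k<0$ set $\tau_k=\tau_0$ and $T_k=k\tau_0$. Since $0\le\log(\tau_k/\tau_{k+1})\le\tau_k/c$, we have
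$$|\log(\tau_i/\tau_k)|\le|T_i-T_k|/c\qquad(i,k\in\mathbb Z).\tag{11}$$
Define nodes $b_j=\frac a2T_{jN}$ and gaps $d_j=b_{j+1}-b_j$ for $j\in\mathbb Z$. The nodes are unbounded in both directions. The gaps are non-increasing and of size $O(\tau_0)$.

Suppose that $|b_j-\frac a2T_k|\le a$. As $N\tau_0\le1$, we have $|T_i-T_k|\le3$ for $jN\le i<(j+1)N$. By (11),
$$\big|b_j-\tfrac a2T_k\big|\le a\quad\Longrightarrow\quad50\tau_k\le d_j\le\tfrac12aNK\tau_k.\tag{12}$$

**Regularizer.** Let $\chi$ be the piecewise linear interpolant of the values $\chi(b_j)=(-1)^jd_j/4$. It is $\frac12$-Lipschitz. Define
$$Q(v)=\big(v_1+\chi(v_1),\,v_2,\,v_3\big).$$
Each component is an increasing bijection with slopes in $[\frac12,\frac32]$. Let $J_\delta$ be the sum of antiderivatives of their inverses. With $\delta=\frac32$, the function $J=J_\delta-\frac1{2\delta}\|\cdot\|^2$ is convex and separable, and $Q=\nabla J_\delta^*$. Since $\Delta_\tau(v)=\int_0^\tau\langle G(v),Q(v)-Q(v-sG(v))\rangle\,ds$, we have
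$$\tfrac14\tau^2\|G\|^2\le\Delta_\tau\le\tfrac34\tau^2\|G\|^2.\tag{13}$$

**Loss.** Let $w(u)=\frac{\tau_0}K\log(1+e^{u/(ac)})$. This function is positive and convex, and $0\le w'\le1$ for small $\tau_0$. Set
$$\ell(\theta)=2+a(\theta_1+\theta_2+\theta_3)-\max_{|p|\le1}\Big\{p(\theta_1-\theta_2)+\tfrac12(1-p^2)w(\theta_3)\Big\}.$$
The maximum is taken over convex functions of $\theta$, and the maximizer $p$ is unique. Hence $\ell$ is concave and continuously differentiable, with
$$\nabla\ell=\big(a-p,\ a+p,\ a-\tfrac12(1-p^2)w'(\theta_3)\big),\qquad2a^2\le\|\nabla\ell\|^2\le5 .$$
If $|\theta_1-\theta_2|\ge w(\theta_3)$, then $p=\operatorname{sign}(\theta_1-\theta_2)$.

Let $\phi$ be the $C^1$ function that vanishes on $(-\infty,0]$ and has derivative $u$ on $[0,1]$, $1$ on $[1,3]$ and $u-2$ on $[3,\infty)$. Then $\phi'$ is $1$-Lipschitz, and $u/3\le\phi'(u)\le u$ for $u\ge0$. It follows that $\frac29\phi\le(\phi')^2\le2\phi$.

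We take $\mathcal L=\phi\circ\ell$. Then $\mathcal L^\star=0$ and
$$\tfrac49a^2\mathcal L\le\|\nabla\mathcal L\|^2\le10\mathcal L.$$
The upper bound gives (7) with $L=8$ and $\Gamma=1$. The lower bound and (13) give $\Delta_\tau\ge\tau^2a^2F/9$. This yields Assumption 2 with $t=\frac1{16}$ and $r=a^2/144$. Together with (13), it also yields (4) with $\lambda(\tau)=\tau^2/3$ and $\eta=a^2/9$.

Since $\ell$ is concave and $\phi$ is non-decreasing,
$$\mathcal L(y)\le\phi\big(\ell(\theta)+\langle\nabla\ell(\theta),y-\theta\rangle\big)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),y-\theta\rangle+\tfrac52\|y-\theta\|^2 .$$
By (1), Assumption 1 holds with $L=8$. This proves (i).

**Selection and noise.** The coarse step updates the larger of $\theta_1$ and $\theta_2$, with ties broken arbitrarily. Let $\epsilon(v)=1$ if $v_1\le v_2$, and $\epsilon(v)=-1$ otherwise.

In iteration $k$, let $\bar v$ be the point that an exact fine step would produce. Choose $j$ with $(-1)^j=\epsilon(\bar v)$ and $b_j\le\bar v_1<b_{j+2}$. If $b_{j+2}-b_j\le aNK\tau_k$, let $\zeta_k$ be the conditionally centered random variable with $\bar v_1+\zeta_k\in\{b_j,b_{j+2}\}$. Otherwise let $\zeta_k=0$. We define the noise by
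$$v^{(k+1)}=\bar v+\zeta_k(1,1,-2).$$
Thus $\|\xi^k\|\le\sqrt6\,aNK$, and the conditional law of $\xi^k$ depends only on $k$ and the current point.

The sums $Y_k=\frac2a\sum_{i<k}\zeta_i$ form a martingale. By the maximal inequality,
$$\mathbb P\Big(\sup_k|Y_k|>1\Big)\le4N^2K^2\sum_{k\ge0}\tau_k^2\le\tfrac12.$$

**Trajectory.** We work on the event $\sup_k|Y_k|\le1$. We claim that $v=v^{(k)}$ and $z=v_1-v_2$ satisfy
$$\begin{gathered}
v_1+v_2+v_3=0,\qquad v_3=-a(T_k+Y_k),\qquad|z|\le10\tau_k,\\
v_1=b_j\ \text{ for some }j\text{ with }(-1)^j=\epsilon(v).
\end{gathered}\tag{14}$$
This holds for $k=0$. Assume it for $k$, and write $\epsilon=\epsilon(v)$ and $\theta=Q(v)$.

From $v_1=(z-v_3)/2$ we get $|v_1-\frac a2T_k|\le\frac a2+O(\tau_0)$. So (12) applies to every node within $O(\tau_0)$ of $v_1$. In particular, using (11) for the second estimate,
$$\epsilon(\theta_1-\theta_2)=\epsilon z+\frac{d_j}4\ge2\tau_k,\qquad w(\theta_3)\le\frac{\tau_0}Ke^{(1-T_k)/c}\le\tau_k .$$
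Hence $p=\epsilon$, and
$$\ell(\theta)=2+a\chi(v_1)-|z+\chi(v_1)|=2+O(\tau_0)\in[1,3].\tag{15}$$
It follows that $G(v)=(a-\epsilon,\,a+\epsilon,\,a)$.

The selected coordinate has partial derivative $a-1$. The coarse step therefore increases its dual variable by $\kappa(1-a)\tau_k=3a\tau_k$. This increases $\epsilon(\theta_1-\theta_2)$, leaves $\theta_3$ unchanged, and changes $\ell$ by $O(\tau_0)$. So the gradient is the same at the fine step, and
$$\bar v_1+\bar v_2+\bar v_3=0,\qquad\bar v_3=v_3-a\tau_k,\qquad\bar v_1-\bar v_2=z+\epsilon(2+3a)\tau_k .$$
Since $-10\tau_k\le\epsilon z\le0$, we obtain $|\bar v_1-\bar v_2|\le8\tau_k\le10\tau_{k+1}$.

The nodes used to define $\zeta_k$ lie within $O(\tau_0)$ of $v_1$. By (12), the first case of that definition applies, so the noise moves $\bar v_1$ to a node of the required parity. It preserves $\bar v_1-\bar v_2$ and the sum of the coordinates, and it changes the third coordinate by $-a(Y_{k+1}-Y_k)$. This proves (14) for $k+1$.

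Consequently (15) holds for all $k$, and $\mathcal L(\theta^{(k)})\ge\phi(1)=\frac12$. This proves (ii). ∎

### A.3 Proof of Proposition 5.2

(a) The map $Q$ vanishes on $[-\lambda_0,\lambda_0]^d$. Hence $\Delta_\tau(0)=0$ for small $\tau$, and (4) forces $f(0)=F(0)=0$.

(b) Let $\theta=Q(v)$ and $p=v-\theta/\delta\in\partial J(\theta)$. Then
$$D(y,v)=\frac1{2\delta}\|y-\theta\|^2+E(y),\qquad E(y)=\lambda_0\|y\|_1-\langle p,y\rangle.$$
The function $E$ is convex and $2\lambda_0\sqrt d$-Lipschitz. It vanishes on the polyhedral cone
$$\mathcal K=\{y:\ y_i\theta_i\ge0\text{ for all }i,\ \ y_i=0\text{ whenever }\theta_i=0\},$$
which contains $\theta$. Only finitely many such cones exist, so the constants below can be chosen uniformly.

Suppose first that $\mathcal K$ meets $\mathcal S$. Hoffman's (1952) error bound gives a constant $H$ with $\operatorname{dist}(x,\mathcal K\cap\mathcal S)\le H\operatorname{dist}(x,\mathcal S)$ for all $x\in\mathcal K$. Let $\theta^\star$ be the projection of $\theta$ onto $\mathcal K\cap\mathcal S$. Then $E(\theta^\star)=0$.

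Otherwise the two polyhedra are disjoint and have distance $\rho>0$. Let $\theta^\star$ be the projection of $\theta$ onto $\mathcal S$. Then
$$E(\theta^\star)\le2\lambda_0\sqrt d\,\|\theta-\theta^\star\|\le2\lambda_0\sqrt d\,\|\theta-\theta^\star\|^2/\rho.$$

In both cases, quadratic growth gives $\|\theta-\theta^\star\|^2\le C_1f(\theta)$ and $E(\theta^\star)\le C_1\lambda_0f(\theta)$, where $C_1$ depends only on $\mathcal L$. Inserting $y=\theta+s(\theta^\star-\theta)$ with $s\in(0,1]$ into (3) yields
$$\Delta_t(v)\ge s\Big(tc-C_1\lambda_0-\frac{sC_1}{2\delta}\Big)f(\theta).$$
For $t>C_1\lambda_0/c$, a small $s$ that does not depend on $v$ makes the coefficient positive. ∎

## B Convergence in the case of Lipschitz gradients

We prove Theorem 4.9. Under its hypotheses, $G$ is $L$-Lipschitz and $\|\nabla f\|^2\le2Lf/\delta$. Put $\Lambda=2(1+\kappa)Lt\ge1$, so that $\gamma=r^2/(64\Lambda^3)$.

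A *window* is a block of consecutive iterations whose fine step sizes sum to at most $2t$. It is *full* if they sum to at least $t$. We enumerate all coarse and fine steps in a window as
$$v_{n+1}=v_n-\alpha_nP_n\big(G(v_n)+\xi_n\big),\qquad n=0,\dots,N-1,$$
where $P_n$ is the identity for fine steps and the current projection for coarse steps. Then $\sum_n\alpha_n\le\Lambda/L$. Let $M_n=\sum_{i<n}\alpha_iP_i\xi_i$ and $M=\max_{n\le N}\|M_n\|$.

**Lemma B.1.** *Every window satisfies $F(v_N)\le(1+\gamma)F(v_0)+\frac2\gamma L\delta M^2$. For a full window, $1+\gamma$ can be replaced by $1-\gamma$.*

*Proof.* We remove the accumulated noise by setting $u_n=v_n+M_n$, so that $u_{n+1}=u_n-\alpha_nP_nG(v_n)$. Let $x_n=Q(u_n)$, $e_n=x_{n+1}-x_n$ and $R=\max_{n\le N}\|x_n-x_0\|$.

Since $e_n=P_ne_n$, inequality (1) gives $\langle G(v_n),e_n\rangle\le-\|e_n\|^2/(\delta\alpha_n)$. Also $\|\nabla f(x_n)-G(v_n)\|\le LM$. The descent lemma, the bound $\alpha_n\le\frac1{2L}$ and Young's inequality give
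$$f(x_{n+1})-f(x_n)\le-\frac{\|e_n\|^2}{\delta\alpha_n}+LM\|e_n\|+\frac L{2\delta}\|e_n\|^2\le-\frac{\|e_n\|^2}{2\delta\alpha_n}+\delta\alpha_nL^2M^2 .$$
By Cauchy–Schwarz, $R^2\le\frac\Lambda L\sum_n\|e_n\|^2/\alpha_n$. Summing over $n$, we obtain
$$f(x_N)\le F(v_0)-\frac{LR^2}{2\delta\Lambda}+\Lambda L\delta M^2.\tag{16}$$

For a full window we now bound $R$ from below. Let $G_0=G(v_0)$ and $\bar u=v_0-\sum_n\alpha_nP_nG_0$. From $\|G(v_n)-G_0\|\le LM+LR/\delta$ we get
$$\|Q(\bar u)-x_0\|\le\delta\|\bar u-u_N\|+R\le\Lambda(2R+\delta M).$$
In each group, $\bar u$ arises from $v_0$ by a step along $-G_0$ with step size at least $t$. Assumption 2, formula (3) and the monotonicity of $Q$ in each group therefore give
$$\begin{aligned}
rF(v_0)&\le\langle G_0,x_0-Q(v_0-tG_0)\rangle\le\langle G_0,x_0-Q(\bar u)\rangle\\
&\le\sqrt{2LF(v_0)/\delta}\;\Lambda(2R+\delta M).
\end{aligned}$$
Hence $r^2F(v_0)\le16\Lambda^2LR^2/\delta+4\Lambda^2L\delta M^2$. Dividing by $32\Lambda^3$ and inserting the result into (16), we find
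$$f(x_N)\le(1-2\gamma)F(v_0)+2\Lambda L\delta M^2.\tag{17}$$

Finally, $\|Q(v_N)-x_N\|\le\delta M$ in any window. The descent lemma and Young's inequality give
$$F(v_N)\le f(x_N)+M\sqrt{2L\delta f(x_N)}+\tfrac12L\delta M^2\le(1+\gamma)f(x_N)+\frac{L\delta M^2}\gamma .$$
Combine this with (16) or (17), and use $2(1+\gamma)\Lambda\le1/\gamma$. ∎

*Proof of Theorem 4.9.* Since $\tau_i\le t$, we can split the iterations $0,\dots,k-1$ into consecutive full windows, followed by at most one window that is not full. The split is deterministic. For each window $W$, Doob's inequality gives $\mathbb EM^2\le4\sum_{i\in W}\nu_i$.

Let $n$ be the number of full windows, and let $n_i$ be the number of full windows after the window containing $i$. Iterating Lemma B.1 yields
$$\mathbb E f(\theta^{(k)})\le(1+\gamma)\Big[(1-\gamma)^nf(\theta^{(0)})+\frac{8L\delta}\gamma\sum_{i<k}(1-\gamma)^{n_i}\nu_i\Big].$$
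We have $T_k\le2t(n+2)$ and $T_k-T_i\le2t(n_i+2)$. Moreover, $(1+\gamma)e^{2\gamma}\le2$ because $\gamma\le\frac1{64}$. This proves the stated bound.

For $\tau_k=\frac{4t}{\gamma(k+k_0)}$ we have $e^{-\frac\gamma{2t}(T_k-T_i)}\le\big(\frac{i+k_0}{k+k_0}\big)^2$ and $\nu_i=O\big((i+k_0)^{-2}\big)$. The bound is therefore $O(1/k)$. ∎
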